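# Self-Scaling Quantized Distributed Nonconvex Optimization: One Bit per Coordinate Attains the Unquantized Order of Convergence under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of an average of smooth nonconvex costs over a fixed synchronous network with noiseless finite-alphabet links. We introduce an encoder without a zooming schedule: each agent sets its quantizer range from its own activity and its neighbors' ranges. In closed loop with any Lipschitz iteration, and with a large enough initial range, it never saturates and achieves any prescribed $\ell_2$ gain from state increments to quantization errors. The number of bits per coordinate is bounded independently of the network and the dimension. From this encoder we build a deterministic algorithm that broadcasts one bit per coordinate per round. If the global cost satisfies the Polyak–Łojasiewicz condition with condition number $\kappa$, and the graph is undirected with spectral gap $\lambda$, it reaches mean-square accuracy $\varepsilon$ in $O(\kappa\lambda^{-1/2}\log(1/\varepsilon))$ rounds. The leading constant is absolute, although large. This is the optimal worst-case order for span-based first-order methods with real-valued messages. The algorithm uses only the smoothness constant and $\lambda$. On weight-balanced digraphs the bound holds with $\lambda^{-1}$ in place of $\lambda^{-1/2}$. A second algorithm needs no global parameter and attains an exponent of the same order, with a problem-dependent prefactor.

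## 1. Introduction

In distributed optimization, agents minimize the average of their private costs by exchanging messages with neighbors. With real-valued messages, gradient tracking (Nedić et al., 2017) and proportional integral feedback (Wang and Elia, 2010) give exact convergence with constant gains. The optimal numbers of communication rounds are known for strongly convex costs (Scaman et al., 2017) and under the Polyak–Łojasiewicz (P–Ł) condition (Bai et al., 2024).

Digital links have finite alphabets. The usual remedy is to quantize prediction errors on a common, prescribed scale $s(k)=s(0)\mu^k$. It was used for consensus by Li et al. (2011), for linear equations by Lei et al. (2020), and for strongly convex costs by Xiong et al. (2021). Xu et al. (2022), our starting point, extended it to nonconvex local costs with a P–Ł average. Their sufficient number of quantization levels grows like $\sqrt{nm}$ for $n$ agents in dimension $m$, so their one-bit results require reduced gains. Their simulations nevertheless show one-bit algorithms running about as fast as unquantized ones.

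The zoom-in/zoom-out analysis of Carli et al. (2010) has a similar $\sqrt n$ threshold. General schemes for contractive iterations (Magnússon et al., 2020; Michelusi et al., 2022) use words that lengthen as the contraction factor approaches one. In all these results the zooming factor must be matched to the convergence rate. Under the P–Ł condition this requires the P–Ł constant, which is rarely available.

A second line of work assumes compressors with bounded *relative* error (Koloskova et al., 2019; Kovalev et al., 2021; Zhao et al., 2022). These need no schedule, but their messages contain real numbers. Indeed, no finite alphabet gives a relative error bound for arbitrary signals (Martins, 2006; Michelusi et al., 2022). This motivates us to ask whether a fixed alphabet can give such a bound in closed loop, and whether it can retain the optimal speed.

*Table 1. Comparison of guarantees.*

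| Results | Finite alphabet | Bounded bits per coordinate without loss of order | Encoder needs no rate estimate | Nonconvex local costs |
|---|---|---|---|---|
| Li et al.; Lei et al.; Xiong et al. | Yes | No | No | No |
| Magnússon et al.; Michelusi et al. | Yes | No | No | No |
| Xu et al. | Yes | No | No | Yes |
| Zhao et al. | No | – | Yes | Yes |
| This paper | Yes | Yes | Yes | Yes |

Our contributions are the following.

(i) We construct a finite-alphabet encoder with arbitrarily small closed-loop $\ell_2$ gain (Proposition 1). It transfers uniform linear convergence of Lipschitz iterations to finite data rates, without contractivity or a unique fixed point (Theorem 1).

(ii) For smooth costs with a P–Ł average, one bit per coordinate gives $O(\kappa\lambda^{-1/2}\log(1/\varepsilon))$ rounds on undirected graphs and $O(\kappa\lambda^{-1}\log(1/\varepsilon))$ rounds on weight-balanced digraphs (Theorem 2). The agents need not know the P–Ł constant, the network size or the initial error. Without the P–Ł condition, the same algorithm finds approximate stationary points (Theorem 3).

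(iii) One parameter-free program attains the same order of convergence exponent on every such graph and problem. Its prefactor is not controlled (Theorem 4).

If all problem constants are known, sending longer words over several rounds already limits the loss to logarithmic factors. Theorem 2 removes these factors together with the need to know the rate and the initial error.

Section 2 states the problem, and Section 3 presents the encoder. Section 4 treats general iterations, and Section 5 gives the one-bit algorithms. Sections 6 and 7 contain an example and conclusions. Proofs are collected in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. Dropping the agent index denotes stacking, and $n\times n$ matrices act blockwise. For a stacked vector, $\bar x=\frac1n\sum_i x_i$ and $|x|^2=\frac1n\sum_i\|x_i\|^2$. The vector $\mathbf 1\bar x$ has all blocks equal to $\bar x$. Inequalities between vectors are entrywise. For $v>0$, $\lceil v\rceil_2$ is the least integer power of two that is at least $v$.

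## 2. Problem Formulation

There are $n\ge2$ agents. Agent $i$ hears agent $j\ne i$ when $w_{ij}>0$, and $\mathcal N_i$ is the set of such $j$. The Laplacian has entries $L_{ij}=-w_{ij}$ and $L_{ii}=\sum_{j\ne i}w_{ij}$. The agents seek a solution of

$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

In each synchronous *round*, every agent broadcasts a binary word of fixed length, which is received without error. An agent knows its own cost and weights, can distinguish its incoming links, and computes with real numbers. There is no identifier, leader or randomness.

**Assumption 1.** The graph is strongly connected and weight-balanced, that is, $\mathbf 1^TL=0$. The weights are scaled so that $L_{ii}\le1/4$.

**Assumption 2.** Every $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 3.** The value $f^\star=\inf f$ is finite.

**Assumption 4.** For some $\nu\in(0,L_f]$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$.

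Put $\kappa=L_f/\nu$. Let $\lambda>0$ be a lower bound on the smallest positive eigenvalue of $(L+L^T)/2$. The graph is *undirected* if $L=L^T$.

**Remark 1.** The matrix $W=I-L$ is doubly stochastic, with $W_{ii}\ge3/4$ and $|L_{ij}|\le W_{ij}$. The absolute row and column sums of $L$ are at most $1/2$, so $\lambda\le\|L\|\le1/2$.

## 3. Self-Scaling Encoder–Decoder Scheme for Quantized Communication

For a positive vector $s\in\mathbb R^n$, define the local root mean square

$$(Ms)_i=\Big(\sum_jW_{ij}s_j^2\Big)^{1/2}.$$

The map $M$ is monotone and positively homogeneous. By Remark 1,

$$|Ms|=|s|,\qquad Ws\le Ms,\qquad s\le1.2\,Ms.\tag{2}$$

Agent $i$ must transmit a signal $x_i(k)\in\mathbb R^m$. It also computes an *activity* $a_i(k)\ge\|x_i(k)-x_i(k-1)\|$. Fix powers of two $\delta\le1/16$, $\Lambda\ge1$ and $s_0$.

**Encoder.** Start from $s_i(0)=s_0$ and $\hat x_i(0)=0$. Iteration $k\ge1$ has two exchanges.

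1. Compute
$$s_i(k-\tfrac12)=\big\lceil\tfrac14(Ms(k-1))_i\big\rceil_2,\tag{3}$$
and broadcast the change in $\log_2s_i$.
2. Compute
$$s_i(k)=\big\lceil\max\{a_i(k),\tfrac14(Ms(k-\tfrac12))_i\}\big\rceil_2,\tag{4}$$
$$z_i(k)=\operatorname{round}\Big(\frac{\sqrt m\,(x_i(k)-\hat x_i(k-1))}{2\delta s_i(k)}\Big)\in\mathbb Z^m,$$
and broadcast $z_i(k)$ and the change in $\log_2s_i$.

**Decoder.** Agent $i$ and all its receivers update $s_i$ and set

$$\hat x_i(k)=\hat x_i(k-1)+\frac{2\delta s_i(k)}{\sqrt m}z_i(k).$$

The encoder *saturates* if a change in $\log_2s_i$ falls outside $\{-2,\dots,2+\log_2\Lambda\}$. Write $e=x-\hat x$ and $g=L\hat x$.

**Proposition 1 (finite gain and nonsaturation).** *Let Assumption 1 hold, and let $\|x_i(0)\|\le\delta s_0$ for all $i$.*

*(a) For $k\ge1$, the vector $z_i(k)$ fits in $m(\log_2\delta^{-1}+4)$ bits, and*

$$\|e_i(k)\|\le\delta s_i(k),\quad s(k-1)\le16s(k),\quad\|g_i(k)-g_i(k-1)\|\le3(Ms(k))_i,\tag{5}$$

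$$|s(k)|^2\le4|a(k)|^2+\tfrac1{16}|s(k-1)|^2.\tag{6}$$

*Consequently, for all $K\ge1$ and all $\mu\in[1/2,1]$,*

$$\sum_{k=1}^K\mu^{-2k}|e(k)|^2\le\delta^2\Big(s_0^2+6\sum_{k=1}^K\mu^{-2k}|a(k)|^2\Big).\tag{7}$$

*(b) The encoder never saturates if*

$$a(k+1)\le\Lambda\,Ms(k)\quad\text{for all }k\ge0.\tag{8}$$

**Proof.** See Appendix A.

**Remark 2.** An external signal can jump arbitrarily after a quiet period, and no finite alphabet can follow it. In closed loop, an agent becomes active only after it or a neighbor was active, which is what (8) expresses. Activity travels one hop per iteration, while scales travel two. The range has therefore grown by the time it is needed. Since $|Ms|=|s|$, this advance warning costs only a constant factor in mean square, whatever the degrees.

**Remark 3.** Adapting a range to one's own signal is classical (Jayant, 1973; Brockett and Liberzon, 2000; Carli et al., 2010). The coupling (3)–(4) is a causal analogue of the iteration of Rubio de Francia (1984). That iteration majorizes a function by a weight of comparable norm which dominates its own local averages up to a constant.

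## 4. General Distributed Iterations with Finite Data Rates

Consider local states $\zeta_i$, each containing the transmitted vector $x_i$ as a block, and updates

$$\zeta_i(k+1)=\Phi_i(\zeta_i(k),g_i(k)),\tag{9}$$

where $\|\Phi_i(\zeta,g)-\Phi_i(\zeta',g')\|\le\Lambda_0(\|\zeta-\zeta'\|+\|g-g'\|)$. The unquantized map is $\Psi(\zeta)=\Phi(\zeta,Lx)$.

Let $\mathcal Z$ be a set of stacked states such that $\Phi(\zeta,Lw)\in\mathcal Z$ for all $\zeta\in\mathcal Z$ and all $w$. It represents a conservation law, such as a zero sum of integral states. Let $\mathcal Z^\star\subseteq\mathcal Z$ be a nonempty closed set of fixed points of $\Psi$, and let $d(\zeta)$ be the distance to it in the norm $|\cdot|$.

**Theorem 1 (high data rate).** *Let Assumption 1 hold, and suppose that*

$$d(\Psi^k\zeta)\le C_0\mu_0^k\,d(\zeta)\quad\text{for all }\zeta\in\mathcal Z,\ k\ge0.\tag{10}$$

*For every $\mu\in(\max\{\mu_0,1/4\},1)$ there are $\delta$, $\Lambda$ and $C$, depending only on $\Lambda_0,C_0,\mu_0,\mu$, with the following property. Run (9) from $\zeta(0)\in\mathcal Z$, with $a_i(k)=\|\zeta_i(k)-\zeta_i(k-1)\|$ and*

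$$s_0\ge\max_i\max\{a_i(1),\|x_i(0)\|/\delta\}.$$

*Then the encoder never saturates, and for some $\zeta^\star\in\mathcal Z^\star$,*

$$|\zeta(k)-\zeta^\star|\le C\mu^k\big(d(\zeta(0))+s_0\big).$$

*Nonsaturation and (7) hold without (10), for every $\delta\le1/16$ and $\Lambda\ge\max\{1,5\Lambda_0\}$.*

**Proof.** See Appendix B.

**Remark 4.** Both algorithms of Xu et al. (2022) have the form (9). Gradient tracking transmits a block of dimension $2m$. The word length in Theorem 1 still depends on $C_0$ and $\mu_0$. The next section removes all such dependence.

## 5. Distributed Proportional Integral Algorithm with One Bit per Coordinate

We use a proportional integral average tracker (Freeman et al., 2006), tuned to have the poles of Nesterov-accelerated consensus (Olshevsky, 2017). As in Scaman et al. (2017), several communication steps are taken per gradient. The tracker's proportional term dissipates the squared increments, and so absorbs the error in (7).

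**Algorithm 1 (for agent $i$).** The parameters are $\eta>0$, $\tau\in(0,1]$ and an integer $T\ge1$. The encoder uses $\delta=2^{-10}$, $\Lambda=16$ and any common power of two $s_0$, for instance $s_0=1$.

*Initialization:* $x_i(0)=u_i(0)=r_i(0)=y_i^{-1}=0$ and $b_i^{-1}=\eta\nabla f_i(0)$.

*For each epoch $t=0,1,\dots$:*

- *Sample.* Set $y_i^t=x_i(tT)$. This is the agent's estimate. Obtain $b_i^t$ by moving $b_i^{t-1}$ straight toward $0$ by the distance $\min\{2^ts_0,\|b_i^{t-1}\|\}$. Set
$$p_i^t=y_i^t-\eta\nabla f_i(y_i^t)+b_i^t-r_i(tT),\qquad\alpha_i^t=2\|y_i^t-y_i^{t-1}\|+\|b_i^t-b_i^{t-1}\|.$$
- *Update.* For $k=tT,\dots,(t+1)T-1$, set
$$\begin{aligned}r_i(k+1)&=r_i(k)+p_i^t/T,\\u_i(k+1)&=u_i(k)+g_i(k),\\x_i(k+1)&=(1-\tau)(x_i(k)-g_i(k))+\tau r_i(k+1)-u_i(k+1).\end{aligned}\tag{11}$$
- *Send and receive.* After each update, encode $x_i(k+1)$ with
$$a_i(k+1)=\max\{\|x_i(k+1)-x_i(k)\|,\ \|g_i(k)\|,\ h_i(k+1)\},$$
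where $h_i(k+1)=(\alpha_i^t+\|x_i(k+1)-y_i^t\|)/T$.

The offset $b_i^t$ releases the initial gradient gradually, so $s_0$ need not bound anything. We choose

$$\eta=\frac1{L_f},\qquad T=\Big\lceil\frac{3000}{\omega}\Big\rceil,\qquad(\tau,\omega)=\begin{cases}(\sqrt\lambda/2,\ \sqrt\lambda/2)&\text{if the graph is undirected,}\\(1,\ \lambda/4)&\text{otherwise.}\end{cases}\tag{12}$$

The first result is an energy inequality for the tracker. Write $v(k)=x(k)-x(k-1)$, $\pi(k)=r(k+1)-r(k)$ and $\varphi(k)=18\delta|s(k)|$.

**Lemma 1.** *Under Assumption 1 and (12), there are $E(k),D(k)\ge0$ with $E(0)=0$ such that, for $k\ge0$,*

$$|x(k)-\mathbf 1\bar r(k)|^2\le9E(k),\tag{13}$$

$$\max\{|v(k+1)|,|g(k)|\}\le3\big(\sqrt{D(k)}+\varphi(k)+|\pi(k)|\big),\tag{14}$$

$$E(k+1)\le(1-\tfrac\omega2)E(k)-\tfrac12D(k)+3\varphi(k)^2+\tfrac3\omega|\pi(k)|^2.\tag{15}$$

**Proof.** See Appendix C.

Define $H(k)=E(k)+|s(k)|^2/432$, $H_t=H(tT)$ and $\theta=10/(\omega T)^2$.

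**Proposition 2 (nonsaturation and tracking).** *Under Assumptions 1–2 and (12), the encoder in Algorithm 1 never saturates, and*

$$H_{t+1}\le\theta\,(H_t+|\alpha^t|^2).\tag{16}$$

**Proof.** See Appendix D.

Each scale change thus takes one of nine values. The two exchanges of an iteration need $4$ and $14m+4$ bits. With $m$ bits per round, we allot $22$ rounds to each iteration.

We use the error measure of Xu et al. (2022), normalized per agent and by $L_f$:

$$\Upsilon(y)=|y-\mathbf 1\bar y|^2+\frac{f(\bar y)-f^\star}{L_f}.$$

The initial data enter through

$$B=\max_i\frac{\|\nabla f_i(0)\|}{L_f},\qquad t_0=\Big\lceil\log_2\Big(1+\frac B{s_0}\Big)\Big\rceil,\qquad\Gamma=\frac{f(0)-f^\star}{L_f}+s_0^2+20t_0B^2.$$

**Theorem 2 (low data rate).** *Let Assumptions 1–4 hold, and run Algorithm 1 with (12) and one bit per coordinate per round. All estimates converge linearly to one global minimizer, and*

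$$\Upsilon(y^t)\le2\Gamma\Big(1-\frac1{2\kappa}\Big)^{t-t_0},\qquad t\ge t_0.$$

*Hence, for $0<\varepsilon\le\Gamma$, accuracy $\varepsilon$ is reached after $t_\varepsilon=t_0+\lceil2\kappa\ln(2\Gamma/\varepsilon)\rceil$ gradient evaluations per agent and $22Tt_\varepsilon$ rounds. With absolute constants, the number of rounds is*

$$O\big(\lambda^{-1/2}t_\varepsilon\big)\ \text{ on undirected graphs},\qquad O\big(\lambda^{-1}t_\varepsilon\big)\ \text{ on weight-balanced digraphs}.$$

**Theorem 3 (without the P–Ł condition).** *Under Assumptions 1–3, the same algorithm with the same parameters satisfies*

$$\sum_{t\ge0}\Big(|y^t-\mathbf 1\bar y^t|^2+\frac{\|\nabla f(\bar y^t)\|^2}{L_f^2}\Big)\le8\Gamma.$$

**Proof of Theorems 2 and 3.** See Appendix E.

**Remark 5.** Bai et al. (2024) prove a worst-case lower bound of $\Omega(\kappa\lambda^{-1/2}\log(1/\varepsilon))$ rounds. It applies in high dimension to methods that form linear combinations of gradients and of real-valued messages. They define $\kappa$ by mean-square smoothness. The bound also holds under Assumption 2, by the usual splitting argument of Scaman et al. (2017). Give the odd and even links of the chain function of Yue et al. (2023) to the two outer thirds of a path. Each of its $\Omega(\kappa\log(1/\varepsilon))$ coordinates then takes $\Omega(n)=\Omega(\lambda^{-1/2})$ rounds to reach. Theorem 2 attains this order.

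**Remark 6.** The proof of Theorem 2 uses Assumption 4 only on the sublevel set $\{f-f^\star\le L_f\Gamma\}$. The algorithm therefore adapts to the best P–Ł constant on that set. The numerical constants are crude and are not meant as tuning advice.

Finally, we remove the knowledge of $L_f$ and $\lambda$ by a search in the spirit of Levin (1973). Let $c_0,c_1,\dots$ list every triple $(\eta,\tau,T)$ with rational $\eta>0$, rational $\tau\in(0,1]$ and integer $T\ge1$, each infinitely often.

A *trial* runs Algorithm 1 from its initialization, with $s_0=1$, for a given number of rounds. An agent that saturates or receives an unreadable word sends zeros for the rest of the trial and *objects*. Otherwise, let $t$ be the number of completed epochs. Given a target $P$, agent $i$ objects unless

$$\Big\|\nabla f_i(y_i^t)+\frac{u_i(tT)}{\tau\eta}\Big\|\le2^{-P},\qquad\|y_i^t-\hat x_j(tT)\|\le2^{-P}\quad(j\in\mathcal N_i\cup\{i\}).\tag{17}$$

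**Algorithm 2.** Each agent keeps an output and counters $\iota_0,\iota_1,\dots$, all initially zero. Stage $S\ge1$ occupies rounds $2^S$ to $2^{S+1}-1$, and unfinished work is dropped when it ends. A *vote* floods the logical OR of one bit per agent for $S$ rounds.

1. Replace each of $\iota_0,\dots,\iota_S$ by its bitwise OR over the network, using $S$ votes per counter.
2. For $P=S,2S,4S,\dots$, try $l=0,1,2,\dots$ in turn. Run a trial of $2^lP$ rounds with parameters $c_{\iota_l}$, and vote on whether anyone objects. If so, increase $\iota_l$ by one and try the next $l$. If not, accept the trial's estimate and go to the next $P$.
3. When the stage ends, set the output to the last accepted estimate, if there is one.

**Theorem 4 (low data rate, no parameters).** *Let Assumptions 1–4 hold, and define $\omega$ as in (12). Let $y(N)$ be the output of Algorithm 2 at round $N$, with one bit per coordinate per round. Then*

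$$\Upsilon(y(N))\le C\exp(-c\,\omega N/\kappa),$$

*where $c>0$ is absolute and $C<\infty$ depends on the graph and the costs.*

**Proof.** See Appendix F.

## 6. Example

Take $m=1$ and $f_i(x)=\frac12(x-\gamma_i)^2$ with $\gamma_i\in[-1,1]$. This is average consensus, with $\kappa=1$. For $s_0=1$ we have $t_0\le1$ and $\Gamma\le22$. On any connected undirected graph, Theorem 2 gives mean-square error $\varepsilon\le1/2$ after $O(\lambda^{-1/2}\log(1/\varepsilon))$ one-bit broadcasts per agent.

On expanders this is $O(\log(1/\varepsilon))$, for any number of agents. On a ring it is $O(n\log(1/\varepsilon))$. For comparison, the one-bit exponent of Li et al. (2011) has order $\lambda^2/\sqrt n$ on these graphs. It corresponds to about $\sqrt n\log(1/\varepsilon)$ and $n^{9/2}\log(1/\varepsilon)$ rounds, respectively. This compares proved guarantees; we report no simulations.

## 7. Conclusions

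Coupling the quantizer ranges of neighboring agents gives a finite-alphabet encoder with a relative error bound in closed loop. For smooth costs with a P–Ł average on an undirected graph, one bit per coordinate then attains the worst-case order of rounds of unquantized span-based first-order methods. The results assume a fixed balanced graph, synchronous rounds and noiseless links. Relaxing these assumptions, reducing the constants and bounding the prefactor in Theorem 4 remain open.

## Appendix A. Proof of Proposition 1

We analyze the recursion with unrestricted scale changes, and show in (b) that they stay in the allowed set.

(a) Rounding moves a vector by at most $\sqrt m/2$, so $\|e_i(k)\|\le\delta s_i(k)$. This also holds at $k=0$ by hypothesis.

By (2), $\frac14Ms>\frac18s$. Since scales are powers of two, each exchange divides a scale by at most four. Thus $s(k-1)\le16s(k)$, and

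$$\|x_i(k)-\hat x_i(k-1)\|\le a_i(k)+\delta s_i(k-1)\le2s_i(k).$$

It follows that $\|\hat x_i(k)-\hat x_i(k-1)\|\le3s_i(k)$. With $|L_{ij}|\le W_{ij}$ and (2), this gives the last bound in (5).

It also follows that $\|z_i(k)\|\le\sqrt m(\delta^{-1}+\frac12)$, so $\|z_i(k)\|_1\le m(\delta^{-1}+\frac12)$. For each entry, write its sign, its absolute value modulo $\delta^{-1}$ in binary, and the quotient in unary with a stop bit. The total length is at most

$$m(\log_2\delta^{-1}+2)+\delta\|z_i(k)\|_1\le m(\log_2\delta^{-1}+4).$$

Since $\lceil v\rceil_2\le2v$ and $|Ms|=|s|$,

$$|s(k-\tfrac12)|\le\tfrac12|s(k-1)|,\qquad|s(k)|^2\le4|a(k)|^2+\tfrac14|s(k-\tfrac12)|^2.$$

This proves (6). Let $\Sigma_s$ and $\Sigma_a$ be the sums of $\mu^{-2k}|s(k)|^2$ and $\mu^{-2k}|a(k)|^2$ over $1\le k\le K$. By (6), $\Sigma_s\le4\Sigma_a+\frac14(s_0^2+\Sigma_s)$. Hence $\Sigma_s\le s_0^2+6\Sigma_a$, which gives (7).

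(b) We show by induction on $k'\in\{0,\frac12,1,\dots\}$ that $s(k'+\frac12)\le4\Lambda s(k')$. This holds for $k'=0$, because $s_i(\frac12)=s_0/4$.

Let $k'\ge\frac12$. Both (3) and (4) ensure $\frac14Ms(k'-\frac12)\le s(k')$. The induction hypothesis and the monotonicity of $M$ give

$$\tfrac14Ms(k')\le4\Lambda\cdot\tfrac14Ms(k'-\tfrac12)\le4\Lambda s(k').$$

If $k'+\frac12$ is an integer, (8) also gives

$$a(k'+\tfrac12)\le\Lambda Ms(k'-\tfrac12)\le4\Lambda s(k').$$

Each entry of $4\Lambda s(k')$ is a power of two, so rounding up preserves these bounds. The induction is complete, and the lower bound on scale changes was shown in (a). ∎

## Appendix B. Proof of Theorem 1

Take a power of two $\Lambda\ge\max\{1,5\Lambda_0\}$. For $k\ge1$, the Lipschitz bound, (2) and (5) give

$$a(k+1)\le\Lambda_0\big(s(k)+3Ms(k)\big)\le\Lambda Ms(k).$$

For $k=0$, (8) follows from the choice of $s_0$. Proposition 1 now gives nonsaturation and (7).

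Put $\sigma(k)=\sqrt\delta\,|s(k)|$ and $U(k)=d(\zeta(k))+\sigma(k)$. The map $\Psi$ is $\Lambda$-Lipschitz and fixes every point of $\mathcal Z^\star$. Therefore

$$|\zeta(k+1)-\Psi\zeta(k)|\le\Lambda\sqrt\delta\,\sigma(k),\qquad d(\zeta(k+1))\le\Lambda U(k),\qquad|a(k+1)|\le2\Lambda U(k).$$

By (6), $\sigma(k+1)\le\frac14\sigma(k)+4\Lambda\sqrt\delta\,U(k)$. In particular, $U(k+1)\le3\Lambda U(k)$. Iterating over $K$ steps,

$$|\zeta(k+K)-\Psi^K\zeta(k)|\le K(3\Lambda)^K\sqrt\delta\,U(k),$$

$$\sigma(k+K)\le4^{-K}\sigma(k)+2K(3\Lambda)^K\sqrt\delta\,U(k).$$

Since $\zeta(k)\in\mathcal Z$, (10) yields

$$U(k+K)\le\Big(\max\{C_0\mu_0^K,4^{-K}\}+3K(3\Lambda)^K\sqrt\delta\Big)U(k).$$

Choose $K$ so that the maximum is at most $\mu^K/2$. Then choose $\delta$ so that the other term is at most $\mu^K/2$. This gives $U(k)\le(3\Lambda/\mu)^K\mu^kU(0)$. Summing $|\zeta(k+1)-\zeta(k)|\le2\Lambda U(k)$ proves convergence at the stated rate. The limit lies in the closed set $\mathcal Z^\star$. ∎

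## Appendix C. Proof of Lemma 1

Put $\beta=1-\tau$, and set $x(-1)=e(-1)=g(-1)=0$. Subtracting consecutive instances of (11) gives, for $k\ge0$,

$$v(k+1)=\beta v(k)-g(k)-\beta\big(g(k)-g(k-1)\big)+\tau\pi(k).\tag{C.1}$$

Weight balance gives $\bar g=\bar u=0$.

**Undirected graphs.** Let $e'(k)=(1+\beta)e(k)-\beta e(k-1)$. By (5), $|e'(k)|\le\varphi(k)$.

Expand in a real eigenbasis of $L$ that is orthonormal for $|\cdot|$. Fix a basis vector with eigenvalue $\ell\in[\lambda,1/2]$, and let $\xi,\xi_e,\xi_\pi$ be the coefficients of $x,e',\pi$. Then (C.1) reads

$$\xi(k+1)=(1-\ell)\big((1+\beta)\xi(k)-\beta\xi(k-1)\big)+\ell\xi_e(k)+\tau\xi_\pi(k).$$

Since $\tau^2\le\ell/4$, the roots $\rho,\rho^*$ of $X^2-(1+\beta)(1-\ell)X+\beta(1-\ell)$ are complex conjugates, with

$$(\operatorname{Im}\rho)^2=(1-\ell)\Big(\ell\big(1-\tfrac\tau2\big)^2-\tfrac{\tau^2}4\Big)\ge\tfrac12\Big(\tfrac23-\tfrac1{16}\Big)\ell\ge\frac\ell4.$$

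Moreover,

$$|1-\rho|^2=\ell,\qquad|\rho|=\sqrt{(1-\tau)(1-\ell)}\le1-\frac{\tau+\ell}2.$$

Set $\psi(k)=\xi(k)-\rho\xi(k-1)$. Taking imaginary parts gives $|\xi(k-1)|\le2|\psi(k)|/\sqrt\ell$. Hence

$$|\xi(k)|\le3|\psi(k)|/\sqrt\ell,\qquad|\xi(k)-\xi(k-1)|\le3|\psi(k)|.\tag{C.2}$$

The recursion becomes $\psi(k+1)=\rho^*\psi(k)+\ell\xi_e(k)+\tau\xi_\pi(k)$. Jensen's inequality with weights $1-\frac{\tau+\ell}2$, $\frac\ell2$ and $\frac\tau2$ gives

$$|\psi(k+1)|^2\le\Big(1-\frac{\tau+\ell}2\Big)|\psi(k)|^2+2\ell\xi_e(k)^2+2\tau\xi_\pi(k)^2.\tag{C.3}$$

For the mean, put $q=\bar x-\bar r$. By (11), $q(k+1)=\beta(q(k)-\bar\pi(k))$ and $\bar v(k+1)=\tau(\bar\pi(k)-q(k))$. Thus

$$\|q(k+1)\|^2\le(1-\tau)\|q(k)\|^2+\|\bar\pi(k)\|^2/\tau.\tag{C.4}$$

With sums over the basis vectors having $\ell>0$, define

$$E=\sum|\psi|^2/\ell+\|q\|^2,\qquad D=\sum|\psi|^2+\tau\|q\|^2.$$

Then (C.2) gives (13). Divide (C.3) by $\ell\ge4\tau^2$, sum, and add (C.4) to get (15).

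Next, (C.2) gives $|Lx|\le3\sqrt D$, so $|g|\le3\sqrt D+\varphi$. Each coefficient of $v(k+1)$ with $\ell>0$ is at most $3(|\psi(k)|+|\xi_e(k)|+|\xi_\pi(k)|)$ in absolute value. Also $\|\bar v(k+1)\|\le\sqrt\tau\|q(k)\|+\|\bar\pi(k)\|$. Minkowski's inequality gives (14).

**Balanced digraphs.** Here $\beta=0$ and $\bar x=\bar r$. Put $\tilde x=x-\mathbf 1\bar x$ and

$$E=|\tilde x|^2,\qquad D=\frac1n\tilde x^TL\tilde x=\frac1{2n}\sum_{i\ne j}w_{ij}\|x_i-x_j\|^2\ge\lambda E.$$

By Cauchy–Schwarz and $L_{ii}\le1/4$, both $|L\tilde x|^2$ and $|L^T\tilde x|^2$ are at most $D/2$. Since $g=L(\tilde x-e)$ and $v(k+1)=\pi(k)-g(k)$, we obtain (13) and (14). Furthermore,

$$\begin{aligned}|\tilde x-g|^2&\le E-2D+\big(\tfrac14D+2|e|^2\big)+\big(D+\tfrac12|e|^2\big)\\&\le(1-\omega)E-\tfrac12D+\tfrac52\varphi^2.\end{aligned}$$

Insert this into $E(k+1)\le(1+\frac\omega2)|\tilde x(k)-g(k)|^2+(1+\frac2\omega)|\pi(k)|^2$. Using $\omega\le1/8$ gives (15). ∎

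## Appendix D. Proof of Proposition 2

**Nonsaturation.** For all $t\ge0$,

$$r_i(tT)=y_i^{t-1}-\eta\nabla f_i(y_i^{t-1})+b_i^{t-1}.\tag{D.1}$$

The map $y\mapsto y-\eta\nabla f_i(y)$ is $2$-Lipschitz, so $\|p_i^t\|\le\alpha_i^t$. Each move of $b_i$ is at most twice as long as the preceding one. Hence

$$\alpha_i^0\le s_0,\qquad\alpha_i^{t+1}\le2\alpha_i^t+2\|y_i^{t+1}-y_i^t\|.\tag{D.2}$$

In particular $a_i(1)\le2s_0$, so (8) holds for $k=0$.

Let $k\ge1$, $t=\lfloor k/T\rfloor$ and $\sigma=(Ms(k))_i$. Then $a_i(k)\le s_i(k)\le1.2\sigma$, and

$$\big(\alpha_i^t+\|x_i(k)-y_i^t\|\big)/T\le2h_i(k)\le2.4\sigma.$$

Indeed, the left side equals $h_i(k)$ when $k\ne tT$, and (D.2) applies when $k=tT$. From (5) and (C.1),

$$\|g_i(k)\|\le4.2\sigma,\qquad\|v_i(k+1)\|\le(1.2+4.2+3+2.4)\sigma=10.8\sigma.$$

Therefore $h_i(k+1)\le2.4\sigma+10.8\sigma\le16\sigma$. So (8) holds with $\Lambda=16$, and Proposition 1(b) applies.

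**Tracking.** By (6) and (14),

$$|s(k+1)|^2\le216\big(D(k)+\varphi(k)^2+|\pi(k)|^2\big)+4|h(k+1)|^2+\tfrac1{16}|s(k)|^2.$$

Divide by $432$ and add (15). The terms in $D$ cancel. For $\delta=2^{-10}$ we have $\frac72\varphi^2\le\frac12|s|^2/432$, and $\frac12+\frac1{16}\le1-\frac\omega2$. Hence

$$H(k+1)\le(1-\tfrac\omega2)H(k)+\big(\tfrac3\omega+\tfrac12\big)|\pi(k)|^2+\tfrac1{108}|h(k+1)|^2.$$

Fix an epoch $t$, and let $H^*$ be the maximum of $H(k)$ over $tT\le k\le(t+1)T$. Within the epoch, $|\pi(k)|\le|\alpha^t|/T$, and (13) gives $|x(k+1)-y^t|\le6\sqrt{H^*}+|\alpha^t|$. Thus $|h(k+1)|^2\le(8|\alpha^t|^2+72H^*)/T^2$, and

$$H(k+1)\le(1-\tfrac\omega2)H(k)+\big(4|\alpha^t|^2/\omega+H^*\big)/T^2.$$

Summing the geometric series and using $2\omega\le1$,

$$H(k)\le(1-\tfrac\omega2)^{k-tT}H_t+\frac{8|\alpha^t|^2+H^*}{(\omega T)^2}.$$

As $\omega T\ge4$, this gives $H^*\le2H_t+|\alpha^t|^2$. Take $k=(t+1)T$ and use $\exp(-\omega T/2)\le8/(\omega T)^2$ to obtain (16). ∎

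## Appendix E. Proof of Theorems 2 and 3

Put $\bar r^t=\bar r(tT)$ and

$$F_t=\eta\big(f(\bar r^t)-f^\star\big),\qquad G_t=\eta\|\nabla f(\bar r^t)\|,\qquad J_t=H_t+4\theta|\alpha^t|^2.$$

By (16), $H_{t+1}\le J_t/4$. By (13), $|y^t-\mathbf 1\bar r^t|\le3\sqrt{H_t}$. Averaging (D.1) shows that $\bar r^t$ follows inexact gradient descent:

$$\bar r^{t+1}=\bar r^t-\eta\nabla f(\bar r^t)+\epsilon^t,\qquad\|\epsilon^t\|\le2|y^t-\mathbf 1\bar r^t|+|b^t|\le6\sqrt{J_t}+|b^t|.\tag{E.1}$$

Smoothness, $\eta=1/L_f$ and Cauchy–Schwarz give

$$F_{t+1}\le F_t-\tfrac12G_t^2+\tfrac12\|\epsilon^t\|^2\le F_t-\tfrac12G_t^2+19\big(J_t+|b^t|^2\big).\tag{E.2}$$

Next, $|y^{t+1}-y^t|\le3\sqrt{H_{t+1}}+\|\bar r^{t+1}-\bar r^t\|+3\sqrt{H_t}$ and $|b^{t+1}-b^t|\le|b^t|$. With (E.1), these yield

$$|\alpha^{t+1}|\le21\sqrt{J_t}+2G_t+3|b^t|,\qquad|\alpha^{t+1}|^2\le454\big(J_t+G_t^2+|b^t|^2\big).$$

Since $\omega T\ge3000$, we have $4\cdot454\,\theta\le1/400$. Therefore

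$$J_{t+1}\le\tfrac14J_t+\tfrac1{400}\big(J_t+G_t^2+|b^t|^2\big).\tag{E.3}$$

Let $V_t=F_t+100J_t$. Combining (E.2) and (E.3),

$$V_{t+1}\le V_t-\tfrac14G_t^2-50J_t+20|b^t|^2.\tag{E.4}$$

We have $V_0\le F_0+s_0^2$ and $|b^t|\le B$, and $b^t=0$ for $t\ge t_0$. Hence

$$V_t\le\Gamma,\qquad\sum_{t\ge0}\big(\tfrac14G_t^2+50J_t\big)\le\Gamma.\tag{E.5}$$

To pass to the estimates, note that

$$|y^t-\mathbf 1\bar y^t|^2+\|\bar y^t-\bar r^t\|^2=|y^t-\mathbf 1\bar r^t|^2\le9J_t.\tag{E.6}$$

The summand in Theorem 3 is thus at most $2G_t^2+18J_t$. So (E.5) proves Theorem 3.

Under Assumption 4, $G_t^2\ge2F_t/\kappa$. Since $\kappa\ge1$, (E.4) gives $V_{t+1}\le(1-\frac1{2\kappa})V_t$ for $t\ge t_0$. Smoothness gives $G_t^2\le2F_t$, and hence

$$\eta\big(f(\bar y^t)-f^\star\big)\le2F_t+\|\bar y^t-\bar r^t\|^2.$$

With (E.6), $\Upsilon(y^t)\le2V_t$, which proves the bound in Theorem 2.

Finally, (E.1) shows that the increments of $\bar r^t$ decay geometrically. Its limit is a minimizer because $F_t\to0$. By (E.6), every $y_i^t$ converges linearly to this limit. ∎

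## Appendix F. Proof of Theorem 4

Here $C$ denotes finite constants that depend on the graph and the costs, but not on the stage, the target or the trial.

**A trial without objections is accurate.** In such a trial, run by all agents in unison, every word is decoded correctly. Hence $\sum_iu_i=0$. By (17), neighboring estimates differ by at most $2^{1-P}$. It follows that

$$\|y_i^t-\bar y^t\|\le2n2^{-P},\qquad\|\nabla f(\bar y^t)\|\le(1+2nL_f)2^{-P}.$$

Assumption 4 then gives $\Upsilon(y^t)\le C4^{-P}$.

**One triple meets all large targets.** Choose a power of two $\hat L\in[L_f,2L_f)$ and a power of four $\hat\lambda\in(\lambda/4,\lambda]$. Let $c^\star=(\eta,\tau,T)$ be the triple that (12) assigns to $\hat L$ and $\hat\lambda$. It occurs in the list, and $T\le1+12000/\omega$.

For this triple the encoder never saturates, and Appendix E gives $J_t\le C\exp(-t/(4\kappa))$. From (11),

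$$u_i(tT)=\tau\big(r_i(tT)-y_i^t\big)-(1-\tau)\big(v_i(tT)+g_i(tT-1)\big).$$

With (D.1), this gives $\|u_i(tT)+\tau\eta\nabla f_i(y_i^t)\|\le\alpha_i^t+2s_i(tT)$ for $t>t_0$. By (5) and (E.6), both left sides in (17) are therefore at most $C\sqrt{J_t}$. After $N'$ rounds they are at most $C\exp(-N'/(176\kappa T))$.

Let $l^\star$ be the least integer with $2^{l^\star}\ge176\kappa T$. For all large $P$, a trial of $2^{l^\star}P$ rounds with $c^\star$ meets no objection.

**The search settles.** By induction, all counters are below $2^S$ when stage $S$ starts, and those with index above $S$ are zero. Once $S\ge n$ and Step 1 fits in the stage, all votes are exact. From then on the agents have equal counters and act in unison, and later executions of Step 1 change nothing.

Suppose that $\iota_{l^\star}$ increased infinitely often. It would reach an index of $c^\star$ at an arbitrarily late stage. All later targets satisfy $P\ge S$, so it would never increase again, a contradiction. Hence, in all sufficiently late stages, no completed trial with $l=l^\star$ meets an objection.

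**The rate.** In such a stage, target $P$ takes at most $\sum_{l\le l^\star}(2^lP+S)\le2^{l^\star+2}P$ rounds. All targets up to $P$ take at most $2^{l^\star+3}P$ rounds. For large $S$, Step 1 uses at most half of the stage, so the last accepted target exceeds $2^{S-l^\star-5}$.

The corresponding estimate is the output throughout stage $S+1$, where $N<2^{S+2}$. Therefore

$$\Upsilon(y(N))\le C\,4^{-N/2^{l^\star+7}}$$

for all large $N$, and for all $N$ after enlarging $C$. Since $2^{l^\star}\le352\kappa T=O(\kappa/\omega)$ with an absolute constant, the theorem follows. ∎
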